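\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calN{\mathcal{N}}
\newcommand\calO{\mathcal{O}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\as{\quad\text{a.s.}}
\newcommand\liml{\xrightarrow{\ \mathcal{L}\ }}

\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[A short proof of the limit theorems for RCBAR processes]
{A short proof of the limit theorems for random coefficient bifurcating autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{bifurcating autoregression; random coefficient; weighted least squares; martingale; quadratic strong law; asymptotic normality}
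\subjclass[2020]{Primary 60F15; Secondary 60F05, 60G42}

\begin{abstract}
We give a short proof of Blandin's theorems on weighted least squares estimation in random coefficient bifurcating autoregressive processes. The almost sure rates, the quadratic strong law and the central limit theorems are all obtained under the original hypotheses. The proof rests on two scalar recursions from one generation to the next and on three textbook facts about real martingales.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about random coefficient bifurcating autoregressive (RCBAR) processes. They describe a trait in a population of dividing cells, and they extend both the bifurcating autoregressions of Cowan and Staudte \cite{CS} and the random coefficient autoregressions of Nicholls and Quinn \cite{NQ}. Cell $k$ has trait $X_k$, and its two daughters have traits
\begin{equation}\label{model}
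X_{2k}=a_kX_k+\veps_{2k},\qquad X_{2k+1}=b_kX_k+\veps_{2k+1}.
\end{equation}
Blandin \cite{Bl} estimated the means, variances and covariances of the coefficients and of the noise by weighted least squares (WLS), with weights in the spirit of Wei and Winnicki \cite{WW}. He obtained almost sure rates, a quadratic strong law and asymptotic normality. We prove these theorems again by a simpler route.

The proof in \cite{Bl} has two long parts. The law of large numbers on the tree comes from Guyon's second moment formula for bifurcating Markov chains \cite{Gu}. The rate and the quadratic strong law follow the method of Bercu, de Saporta and G\'egout-Petit \cite{BSG}: a vector martingale is normalized by the random design matrix, and the resulting quadratic form is split into several sums. Controlling them takes a Riccati-type matrix inequality, two auxiliary martingales, fourth moment expansions and a lemma of Wei \cite{Wei}. The closest later works that we know, by de Saporta, G\'egout-Petit and Marsalle \cite{SGM} and by Bercu and Blandin \cite{BB}, treat unweighted estimators and keep this decomposition.

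We use none of these steps. We divide the martingale by the deterministic number $2^{n/2}$, so that it can be studied one coordinate at a time. The result $U_n$ satisfies
\[
2U_{n+1}^2-U_n^2=\text{a convergent term}+\text{a martingale difference},
\]
and summing this line gives the quadratic strong law. The design matrix enters only afterwards, through its limit. One proposition then serves all four estimators, and the error due to estimated residuals is bounded pathwise. The law of large numbers comes from a second recursion, $\Delta_{n+1}\le r\Delta_n+\kappa2^{-n/2}$ with $r<1$.

The ingredients have precedents. Conditioning on one generation at a time while contracting Lipschitz constants is how Bitseki Penda, Escobar-Bach and Guillin \cite{BEG} obtain concentration under a transportation inequality; Section \ref{sLLN} is an $L^2$ version of that idea. Squaring and summing is the classical way to find the empirical variance of a stable autoregression, see \cite{Du}. Deterministic normalizations are used by Chaabane and Maaouia \cite{CM} for quadratic strong laws, and by H\"ausler and Luschgy \cite[Chapter 8]{HL} for processes of geometric growth. Our contribution is to show that these elementary devices suffice for the theorems of \cite{Bl}. No result of the works just cited is assumed.

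Sections 2 and 3 recall the model and the estimators. Section 4 introduces the martingales and lists the facts that we quote. The results are stated in Section 5 and proved in Sections 6 to 11. The last section is a complement on the initial state.

\section{Random coefficient bifurcating autoregressive processes}

Let $(a_k,b_k)_{k\ge1}$ and $(\veps_{2k},\veps_{2k+1})_{k\ge1}$ be two i.i.d.\ sequences, independent of each other, and put $\omega_k=(a_k,b_k,\veps_{2k},\veps_{2k+1})$. The process is defined by \eqref{model}, starting from a square integrable $X_1$. We take $X_1$ independent of $(\omega_k)$, as the Markov chain arguments of \cite{Bl} implicitly do. Section \ref{sInit} shows that this convention can be dropped.

Generation $n$ is $\G_n=\{2^n,\dots,2^{n+1}-1\}$. We write $\T_n=\G_0\cup\dots\cup\G_n$ and
\[
t_n=|\T_{n-1}|=2^n-1,\qquad \calG_k=\sigma(X_1,\omega_1,\dots,\omega_k),\qquad \calF_n=\calG_{t_n}.
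\]
For $k\in\G_n$, the variable $X_k$ is measurable with respect to $\calF_n\subset\calG_{k-1}$, while $\omega_k$ is independent of $\calG_{k-1}$. The Euclidean norm of a vector or matrix is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$.

\section{Weighted least-squares estimation}

Let $a,b,c,d$ be the means of $a_1,b_1,\veps_2,\veps_3$, and let $\bar a,\bar b,\bar\veps_2,\bar\veps_3$ be these variables after centering. Their variances are $\sigma_a^2,\sigma_b^2,\sigma_c^2,\sigma_d^2$ and their fourth central moments are $\mu_a^4,\mu_b^4,\mu_c^4,\mu_d^4$. Put
\[
\rho_{ab}=\E[\bar a\bar b],\quad \rho_{cd}=\E[\bar\veps_2\bar\veps_3],\quad
\nu_{ab}^2=\E[\bar a^2\bar b^2],\quad \nu_{cd}^2=\E[\bar\veps_2^2\bar\veps_3^2].
\]
The following conditions are in force throughout. They follow from the hypotheses with the same labels in \cite{Bl}.
\begin{itemize}
\item[\textbf{(H.1)}] $r=\max(\|a_1\|_2,\|b_1\|_2)<1$.
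\item[\textbf{(H.2)}] $\sigma_c^2>0$ and $\sigma_d^2>0$.
\item[\textbf{(H.3)}] $\rho_{cd}^2<\sigma_c^2\sigma_d^2$.
\item[\textbf{(H.4)}] Neither $\veps_2^2$ nor $\veps_3^2$ is a.s.\ constant.
\item[\textbf{(H.5)}] $\E[\|\omega_1\|^\alpha]<\infty$ for some $\alpha>4$.
\end{itemize}

Set $c_k=1+X_k^2$, $\Phi_k=(X_k,1)^t$, $\psi_k=(X_k^2,1)^t$ and
\[
S_n=\sum_{k\in\T_n}\frac{\Phi_k\Phi_k^t}{c_k},\qquad
Q_n=\sum_{k\in\T_n}\frac{\psi_k\psi_k^t}{c_k^2}.
\]
The WLS estimator of $\theta=(a,c,b,d)^t$ is
\[
\wh\theta_n=(\wh a_n,\wh c_n,\wh b_n,\wh d_n)^t
=(I_2\otimes S_{n-1})^{-1}\sum_{k\in\T_{n-1}}\frac1{c_k}
\begin{pmatrix}X_{2k}\\X_{2k+1}\end{pmatrix}\otimes\Phi_k .
\]
For $k\in\G_l$, the innovations and the residuals are
\begin{align*}
V_{2k}&=X_{2k}-aX_k-c,& V_{2k+1}&=X_{2k+1}-bX_k-d,\\
\wh V_{2k}&=X_{2k}-\wh a_lX_k-\wh c_l,& \wh V_{2k+1}&=X_{2k+1}-\wh b_lX_k-\wh d_l.
\end{align*}
The second order parameters, called $\eta$, $\zeta$ and $\nu$ in \cite{Bl}, are
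\[
\gamma^{00}=(\sigma_a^2,\sigma_c^2)^t,\qquad
\gamma^{11}=(\sigma_b^2,\sigma_d^2)^t,\qquad
\gamma^{01}=(\rho_{ab},\rho_{cd})^t.
\]
From now on $ij$ is any of $00$, $11$, $01$. The estimator of $\gamma^{ij}$, and its counterpart built on the true innovations, are
\[
\wh\gamma^{ij}_n=Q_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{\wh V_{2k+i}\wh V_{2k+j}}{c_k^2}\,\psi_k,\qquad
\gamma^{ij}_n=Q_{n-1}^{-1}\sum_{k\in\T_{n-1}}\frac{V_{2k+i}V_{2k+j}}{c_k^2}\,\psi_k .
\]
We shall see that, almost surely, $S_n$ and $Q_n$ are invertible for all large $n$. The finitely many undefined estimators, including $\wh\theta_0$, may be given any values. One may also add $I_2$ to these matrices, as suggested in \cite{Bl}. This contributes only to the $o(1)$ terms in \eqref{reptheta} and \eqref{repgamma} below.

\section{A martingale approach}

The weights make all the regressors bounded. Define
\[
\varphi(x)=\frac1{\sqrt{1+x^2}}\begin{pmatrix}x\\1\end{pmatrix},\qquad
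q(x)=\frac1{1+x^2}\begin{pmatrix}x^2\\1\end{pmatrix},
\]
\[
v(x,\omega_k)=\begin{pmatrix}v_0\\v_1\end{pmatrix}
=\begin{pmatrix}a_k-a&\veps_{2k}-c\\ b_k-b&\veps_{2k+1}-d\end{pmatrix}\varphi(x).
\]
Then $\|\varphi\|=1$, $\|q\|\le1$, and both functions have bounded derivatives. The matrices $S_n$ and $Q_n$ are the sums of $\varphi\varphi^t(X_k)$ and of $qq^t(X_k)$ over $\T_n$, and $v_i(X_k,\omega_k)=V_{2k+i}/\sqrt{c_k}$. Since the coefficients are independent of the noise,
\begin{equation}\label{vv}
\E[v_iv_j(x,\omega_1)]=q(x)^t\gamma^{ij}.
\end{equation}

Fix $p=\min(\alpha/2,4)>2$. We call a vector-valued function $g(x,\omega)$ a \emph{score} if $\E[g(x,\omega_1)]=0$ for all $x$, and each coordinate of $g$ is a finite sum of products $h(x)z(\omega)$, where $h$ is $C^1$, $h$ and $h'$ are bounded, and $z(\omega_1)\in L^p$. For a score, $\E[\|g(x,\omega_1)\|^p]$ is bounded in $x$, and $\E[gg^t(x,\omega_1)]$ is bounded and Lipschitz in $x$. We put
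\[
M_n(g)=\sum_{k=1}^{t_n}g(X_k,\omega_k),\qquad U_n(g)=2^{-n/2}M_n(g).
\]
Thus $U_0(g)=0$ and
\begin{equation}\label{AR}
\sqrt2\,U_{n+1}(g)=U_n(g)+2^{-n/2}\sum_{k\in\G_n}g(X_k,\omega_k).
\end{equation}
By (H.5) and \eqref{vv}, the functions $v\otimes\varphi$ and $g^{ij}=(v_iv_j-q^t\gamma^{ij})\,q$ are scores. The definitions of Section 3 give
\begin{equation}\label{errors}
\wh\theta_n-\theta=(I_2\otimes S_{n-1})^{-1}M_n(v\otimes\varphi),\qquad
\gamma^{ij}_n-\gamma^{ij}=Q_{n-1}^{-1}M_n(g^{ij}).
\end{equation}

We quote three facts from \cite{HH}. Let $(\xi_k)$ be real martingale differences for a filtration $(\mathcal H_k)$, with $\sup_k\|\xi_k\|_\beta<\infty$, and let $\Sigma_N=\xi_1+\dots+\xi_N$.
\begin{itemize}
\item[\textbf{(M.1)}] If $\beta\ge2$, then $\sup_N\|\Sigma_N\|_\beta/\sqrt N<\infty$. This is Burkholder's inequality \cite[Theorem 2.10]{HH} followed by Minkowski's.
\item[\textbf{(M.2)}] If $1<\beta\le2$, then $\Sigma_N/N\to0$ a.s. This is Chow's strong law \cite[Theorem 2.18]{HH}.
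\item[\textbf{(M.3)}] If $\beta>2$ and $t_n^{-1}\sum_{k\le t_n}\E[\xi_k^2|\mathcal H_{k-1}]$ tends in probability to a constant $\sigma^2\ge0$, then $\Sigma_{t_n}/\sqrt{t_n}\liml\calN(0,\sigma^2)$. This is the central limit theorem \cite[Corollary 3.1]{HH} under Lyapunov's condition.
\end{itemize}

\section{Main results}

Let $(\wt a_k,e_k)_{k\ge1}$ be i.i.d.\ and independent of the process, with law the equal mixture of the laws of $(a_1,\veps_2)$ and $(b_1,\veps_3)$. All the limits are expressed through
\[
T=\sum_{k\ge1}\wt a_1\cdots\wt a_{k-1}e_k .
\]
The $k$-th term has $L^2$ norm at most $r^{k-1}\|e_1\|_2$, so the series converges in $L^2$. This is the variable $T$ of \cite[Section 6]{Bl}. Splitting off the first term gives
\begin{equation}\label{fixed}
T=\wt a_1T'+e_1,
\end{equation}
where $T'$ has the law of $T$ and is independent of $(\wt a_1,e_1)$. Define
\[
C=\E[\varphi\varphi^t(T)],\qquad \Lambda=I_2\otimes C,\qquad D=\E[qq^t(T)],
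\]
\[
L=\E\left[\frac1{(1+T^2)^2}
\begin{pmatrix}\sigma_a^2T^2+\sigma_c^2&\rho_{ab}T^2+\rho_{cd}\\ \rho_{ab}T^2+\rho_{cd}&\sigma_b^2T^2+\sigma_d^2\end{pmatrix}
\otimes\begin{pmatrix}T^2&T\\T&1\end{pmatrix}\right].
\]
For a score $g$, let $\Gamma(g)=\E[gg^t(T,\omega_1)]$. By \eqref{vv}, $\Gamma(v\otimes\varphi)=L$.

\begin{Lem}\label{lemT}
The matrices $C$, $D$ and $L$ are positive definite.
\end{Lem}

\begin{Lem}\label{lemLLN}
For every Lipschitz function $f$ on $\R$, almost surely,
\[
m_n(f):=\frac1{2^n}\sum_{k\in\G_n}f(X_k)\longrightarrow\E[f(T)],\qquad
\frac1{t_n}\sum_{k\in\T_{n-1}}f(X_k)\longrightarrow\E[f(T)].
\]
In particular, $S_{n-1}/t_n\to C$ and $Q_{n-1}/t_n\to D$ a.s.
\end{Lem}

\begin{Prop}\label{prop}
Let $g$ be a score and let $Z_n=A_nU_n(g)+o(1)$ a.s., where the random matrices $A_n$ converge a.s.\ to a deterministic matrix $A$. Then
\begin{gather}
\|Z_n\|^2=o(n)\as,\label{P1}\\
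\frac1n\sum_{l=1}^nZ_lZ_l^t\longrightarrow A\Gamma(g)A^t\as,\label{P2}\\
Z_n\liml\calN(0,A\Gamma(g)A^t).\label{P3}
\end{gather}
\end{Prop}

The remaining statements are those of \cite{Bl}, with the same numbers. We begin with the estimator of the means.

\begin{Theo}\label{thTheta}
The estimator $\wh\theta_n$ is strongly consistent, with
\[
\|\wh\theta_n-\theta\|^2=\calO\left(\frac n{|\T_{n-1}|}\right)\as,
\]
and it obeys the quadratic strong law
\begin{equation}\label{QSL}
\lim_{n\to\infty}\frac1n\sum_{l=1}^n|\T_{l-1}|(\wh\theta_l-\theta)^t\Lambda(\wh\theta_l-\theta)
=\operatorname{tr}(\Lambda^{-1/2}L\Lambda^{-1/2})\as
\end{equation}
\end{Theo}

Next come the variances and covariances.

\begin{Theo}\label{thVar}
Each of the three estimators $\wh\gamma^{ij}_n$ converges a.s.\ to $\gamma^{ij}$, and
\begin{equation}\label{plug}
\|\wh\gamma^{ij}_n-\gamma^{ij}_n\|=\calO\left(\frac n{|\T_{n-1}|}\right)\as
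\end{equation}
\end{Theo}

\begin{Rem}\label{rem}
Moreover, $\|\wh\gamma^{ij}_n-\gamma^{ij}\|^2=\calO(n/|\T_{n-1}|)$ a.s. Here and in Theorem \ref{thTheta}, the proof gives $o$ in place of $\calO$.
\end{Rem}

The limit laws involve the polynomials
\begin{align*}
w_{00}(x)&=(\mu_a^4-\sigma_a^4)x^4+4\sigma_a^2\sigma_c^2x^2+\mu_c^4-\sigma_c^4,\\
w_{11}(x)&=(\mu_b^4-\sigma_b^4)x^4+4\sigma_b^2\sigma_d^2x^2+\mu_d^4-\sigma_d^4,\\
w_{01}(x)&=(\nu_{ab}^2-\rho_{ab}^2)x^4+(\sigma_a^2\sigma_d^2+\sigma_b^2\sigma_c^2+2\rho_{ab}\rho_{cd})x^2+\nu_{cd}^2-\rho_{cd}^2,
\end{align*}
and the matrices, called $M_{ac}$, $M_{bd}$ and $H$ in \cite{Bl},
\[
K^{ij}=\E\left[\frac{w_{ij}(T)}{(1+T^2)^4}\begin{pmatrix}T^4&T^2\\T^2&1\end{pmatrix}\right].
\]

\begin{Theo}\label{thCLT}
All four estimators are asymptotically normal:
\begin{align*}
\sqrt{|\T_{n-1}|}\,(\wh\theta_n-\theta)&\liml\calN(0,\Lambda^{-1}L\Lambda^{-1}),\\
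\sqrt{|\T_{n-1}|}\,(\wh\gamma^{ij}_n-\gamma^{ij})&\liml\calN(0,D^{-1}K^{ij}D^{-1}).
\end{align*}
\end{Theo}

\section{Proof of Lemma \ref{lemT}}

We first show that $T^2$ is not constant. Suppose that $T^2=\tau^2$ a.s. By \eqref{fixed}, for each atom $x$ of $T$, the variable $a_1x+\veps_2$ a.s.\ takes its values among the atoms of $T$. Its variance $\sigma_a^2x^2+\sigma_c^2$ is positive, so both $\tau$ and $-\tau$ are atoms. Hence
\[
(a_1\tau+\veps_2)^2=(-a_1\tau+\veps_2)^2=\tau^2\as
\]
Adding these equations gives $\veps_2^2=\tau^2(1-a_1^2)$. The two sides are independent, hence constant, which contradicts (H.4).

Now $u^tCu=0$ means that $u_1T+u_2=0$ a.s., and $u^tDu=0$ means that $u_1T^2+u_2=0$ a.s. Either forces $u=0$. Finally,
\[
L\ge\begin{pmatrix}\sigma_c^2&\rho_{cd}\\\rho_{cd}&\sigma_d^2\end{pmatrix}\otimes\E\left[\frac{\varphi\varphi^t(T)}{1+T^2}\right].
\]
The first factor is positive definite by (H.3), and the second for the same reason as $C$. \qed

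\section{Proof of Lemma \ref{lemLLN}}\label{sLLN}

Since $\|X_{2k+i}\|_2\le r\|X_k\|_2+\|\veps_{2+i}\|_2$, the number $\kappa=\sup_k\|X_k\|_2$ is finite. Let
\[
\Delta_n=\sup\big\{\|m_n(f)-\E[f(T)]\|_2 : f\text{ is $1$-Lipschitz}\big\}.
\]
We may restrict the supremum to $f(0)=0$, so that $|f(x)|\le|x|$. In particular $\Delta_0<\infty$. For such an $f$, put
\[
Pf(x)=\tfrac12\E[f(a_1x+\veps_2)+f(b_1x+\veps_3)],\qquad
F_k=\tfrac12\big(f(X_{2k})+f(X_{2k+1})\big).
\]
The function $Pf$ is $r$-Lipschitz, and $\E[Pf(T)]=\E[f(T)]$ by \eqref{fixed}. Therefore
\[
m_{n+1}(f)-\E[f(T)]=\big(m_n(Pf)-\E[Pf(T)]\big)+\frac1{2^n}\sum_{k\in\G_n}\big(F_k-Pf(X_k)\big).
\]
As $F_k$ is $\calG_k$-measurable and $\E[F_k|\calG_{k-1}]=Pf(X_k)$, the terms of the last sum are orthogonal, with $L^2$ norms at most $\|F_k\|_2\le\kappa$. Thus
\[
\Delta_{n+1}\le r\Delta_n+\kappa2^{-n/2},
\]
and so $\sum_n\Delta_n<\infty$. For any Lipschitz $f$, the series $\sum_n|m_n(f)-\E[f(T)]|$ then has finite expectation, and its terms tend to $0$ a.s. The average over $\T_{n-1}$ is $t_n^{-1}\sum_{l<n}2^lm_l(f)$, which has the same limit as $m_n(f)$ by Toeplitz's lemma. \qed

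\section{Proof of Proposition \ref{prop}}

Write $U_n=U_n(g)$ and suppose first that $Z_n=U_n$. By polarization and the Cram\'er--Wold device, we may replace $g$ by $u^tg$ for a fixed vector $u$, and so assume that $g$ is real. Let $s(x)=\E[g(x,\omega_1)^2]$. The variables $\xi_k=g(X_k,\omega_k)$ are martingale differences for $(\calG_k)$, bounded in $L^p$, and
\[
\E[\xi_k^2|\calG_{k-1}]=s(X_k).
\]
The function $s$ is Lipschitz and $\E[s(T)]=\Gamma(g)$, so Lemma \ref{lemLLN} and (M.3) give \eqref{P3}.

By (M.1), the sequence $(U_n)$ is bounded in $L^p$. Since $p>2$, the series $\sum_n(U_n^2/n)^{p/2}$ has finite expectation. This gives \eqref{P1}.

Now square \eqref{AR}. Given $\calF_n$, the $\xi_k$ with $k\in\G_n$ are centered and orthogonal, with variances $s(X_k)$. Hence $2\E[U_{n+1}^2|\calF_n]=U_n^2+m_n(s)$. In other words, the variables
\[
N_{n+1}=2U_{n+1}^2-U_n^2-m_n(s)
\]
are martingale differences for $(\calF_n)$. They are bounded in $L^{p/2}$. Summing them yields
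\[
\frac1n\sum_{l=1}^nU_l^2=\frac1n\sum_{l=0}^{n-1}m_l(s)+\frac1n\sum_{l=1}^nN_l-\frac{U_n^2}n .
\]
Almost surely, the first term on the right tends to $\Gamma(g)$ by Lemma \ref{lemLLN}, the second to $0$ by (M.2), and the third to $0$ by \eqref{P1}. This proves \eqref{P2}.

In the general case, $Z_n=AU_n+o(1+\|U_n\|)$ a.s. Then \eqref{P1} is immediate and \eqref{P3} follows from Slutsky's lemma. Also,
\[
Z_lZ_l^t-AU_lU_l^tA^t=o(1+\|U_l\|^2)\as
\]
We have just shown that $\sum_{l\le n}\|U_l\|^2=\calO(n)$ a.s., so these errors add up to $o(n)$, and \eqref{P2} follows. \qed

\section{Proof of Theorem \ref{thTheta}}

By \eqref{errors} and Lemmas \ref{lemT} and \ref{lemLLN}, almost surely,
\begin{equation}\label{reptheta}
\sqrt{t_n}\,(\wh\theta_n-\theta)=A_nU_n(v\otimes\varphi)+o(1),\qquad A_n\to\Lambda^{-1},
\end{equation}
where $A_n=\sqrt{2^nt_n}\,(I_2\otimes S_{n-1})^{-1}$ for large $n$. The rate follows from \eqref{P1}, while \eqref{P2} reads
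\begin{equation}\label{matQSL}
\frac1n\sum_{l=1}^nt_l(\wh\theta_l-\theta)(\wh\theta_l-\theta)^t\longrightarrow\Lambda^{-1}L\Lambda^{-1}\as
\end{equation}
Multiplying by $\Lambda$ and taking the trace gives \eqref{QSL}. \qed

\section{Proof of Theorem \ref{thVar}}

Let $\delta_l^0=(\wh a_l-a,\wh c_l-c)^t$ and $\delta_l^1=(\wh b_l-b,\wh d_l-d)^t$. Below, $v$, $\varphi$ and $q$ are evaluated at $(X_k,\omega_k)$. For $k\in\G_l$ we have $\wh V_{2k+i}/\sqrt{c_k}=v_i-\varphi^t\delta_l^i$. With $R_l^i=\sum_{k\in\G_l}v_i\,q\varphi^t$, it follows that
\[
Q_{n-1}(\wh\gamma^{ij}_n-\gamma^{ij}_n)
=\sum_{l=0}^{n-1}\Big(\sum_{k\in\G_l}(\varphi^t\delta_l^i)(\varphi^t\delta_l^j)\,q-R_l^i\delta_l^j-R_l^j\delta_l^i\Big).
\]
Since $\|\varphi\|=1$, $\|q\|\le1$ and $2xy\le2^lx^2+2^{-l}y^2$, the norm of this vector is at most
\[
2\sum_{l=0}^{n-1}2^l\|\wh\theta_l-\theta\|^2+\sum_{l=0}^{n-1}2^{-l}\big(\|R_l^0\|^2+\|R_l^1\|^2\big).
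\]
The first sum is $\calO(n)$ a.s.\ by \eqref{matQSL}. For the second, view $g=v_i\,q\varphi^t$ as a score with values in $\R^4$. By \eqref{AR},
\[
2^{-l/2}R_l^i=\sqrt2\,U_{l+1}(g)-U_l(g),
\]
so this sum is $\calO(n)$ a.s.\ by \eqref{P2}. As $Q_{n-1}/t_n$ tends to the invertible matrix $D$, we obtain \eqref{plug}.

Since $n/\sqrt{t_n}\to0$, relations \eqref{plug} and \eqref{errors} give, almost surely,
\begin{equation}\label{repgamma}
\sqrt{t_n}\,(\wh\gamma^{ij}_n-\gamma^{ij})=A_nU_n(g^{ij})+o(1),\qquad A_n\to D^{-1},
\end{equation}
where now $A_n=\sqrt{2^nt_n}\,Q_{n-1}^{-1}$ for large $n$. Consistency and Remark \ref{rem} follow from \eqref{P1}. \qed

\section{Proof of Theorem \ref{thCLT}}

Apply \eqref{P3} to \eqref{reptheta} and \eqref{repgamma}. We only have to check that $\Gamma(g^{ij})=K^{ij}$, and for this it suffices that $(1+x^2)\,v_iv_j(x,\omega_1)$ has variance $w_{ij}(x)$. We have
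\[
(1+x^2)\,v_0v_1=\bar a\bar b\,x^2+(\bar a\bar\veps_3+\bar b\bar\veps_2)\,x+\bar\veps_2\bar\veps_3 .
\]
The pairs $(\bar a,\bar b)$ and $(\bar\veps_2,\bar\veps_3)$ are centered and independent, so the three coefficients are uncorrelated. Their variances are the three coefficients of $w_{01}$. Replacing $(\bar b,\bar\veps_3)$ by $(\bar a,\bar\veps_2)$ gives $w_{00}$, and the opposite replacement gives $w_{11}$. \qed

\section{The initial state}\label{sInit}

This complement is not used above. It shows that the results hold for any real random variable $X_1$, even one that depends on $(\omega_k)$. It suffices to extend Lemma \ref{lemLLN} and Proposition \ref{prop}, since Sections 9 to 11 use the assumptions on $X_1$ only through them.

The process started at a point $x$ is $X_k^x=X_k^0+\Pi_kx$, where $\Pi_k$ is the product of the coefficients along the path from $1$ to $k$. For $k\in\G_n$ we have $\|\Pi_k\|_2\le r^n$. Hence $2^{-n}\sum_{k\in\G_n}|\Pi_k|\to0$ a.s., and Lemma \ref{lemLLN} passes from $x=0$ to all $x$ simultaneously.

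Let $U_n^x$ be $U_n(g)$ for the process started at $x$. Its derivative
\[
\partial_xU_n^x=2^{-n/2}\sum_{k=1}^{t_n}\Pi_k\,(\partial_xg)(X_k^x,\omega_k)
\]
is a sum of martingale differences. So $\E[\|\partial_xU_n^x\|^2]$ is bounded, uniformly in $x$, by a constant times $\sum_{l<n}2^{l-n}r^{2l}$, which is summable in $n$. For every integer $R\ge1$ it follows that
\[
\sup_{|x|\le R}\|U_n^x-U_n^0\|^2\le R\int_{-R}^R\|\partial_xU_n^x\|^2\,dx\longrightarrow0\as
\]
Thus $U_n^{X_1}=U_n^0+o(1)$ a.s., and Proposition \ref{prop} extends as well.

The hypotheses of \cite{Bl} are written with conditional moments, and they imply ours in this setting too. For (H.1) to (H.4), take expectations. For (H.5), it is assumed there that the conditional $\alpha$-th absolute moments of the $a_k-a$ have an a.s.\ finite supremum $Y$. Then $\E[\mathbf 1_{\{Y\le y\}}|a_k-a|^\alpha]\le y$ for all $k$ and all $y>0$. Averaging over $k$, the strong law and Fatou's lemma give $\mathbb P(Y\le y)\,\E[|\bar a|^\alpha]\le y$, so $\bar a\in L^\alpha$. The same argument applies to the other three coordinates of $\omega_1$.

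\end{document}
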